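# A Sharp Threshold for the Informativeness of $K$-Means in Spherical Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does a global minimizer of the $k$-means objective recover the components of a spherical Gaussian mixture? Liu and Tan gave a spectral sufficient condition and asked for pairwise and necessary ones. We find the sharp threshold for arbitrary dimension, number of components, cluster sizes and variances, assuming a logarithmic signal-to-noise condition. If the cheapest merge of two components costs more than the best split of one component gains, every optimal clustering has exponentially small error, and we determine the exponent. If it costs less, every optimal clustering is far from the target. The constant in the threshold is $2/\pi$ in low dimension and twice the Parisi constant in high dimension.

## I. Introduction

Consider independent samples $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^F$, each drawn from one of $K\ge2$ distributions $\mathcal N(\mathbf u_k,\sigma_k^2\mathbf I)$. Grouping the indices by component gives the *target clustering* $\mathscr C=\{\mathscr C_1,\dots,\mathscr C_K\}$. The $k$-means criterion assigns to a partition $\mathscr C'$ of $[N]$ into $K$ nonempty clusters the distortion
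$$\mathcal D(\mathscr C')=\sum_{S\in\mathscr C'}\sum_{i\in S}\|\mathbf v_i-\bar{\mathbf v}_S\|^2,$$
where $\bar{\mathbf v}_S$ is the centroid of $S$. We write $\mathscr C^{\rm opt}$ for any minimizer. The criterion is informative about the mixture when $\mathscr C^{\rm opt}$ is close to $\mathscr C$.

Liu and Tan [1, Theorem 1] studied this question for arbitrary mixing weights $w_k$ and variances. Let $\lambda_{\min}$ be the $(K-1)$-th largest eigenvalue of the weighted covariance matrix of the means, and put $\delta_0=(K-1)\sum_kw_k\sigma_k^2/\lambda_{\min}$. They assume linearly independent means, $N\gtrsim F^5K^2$, and $\delta_0$ below a level lying between $w_{\min}/2$ and $w_{\min}$. They then bound the fraction of misclassified points by a quantity of order $\delta_0w_{\max}$. Their open problems include finding a pairwise separability condition and finding a necessary one.

### A. Main Contributions

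1. We give a pairwise condition that is sufficient, and up to a factor $1\pm\epsilon$ necessary, for $k$-means to be informative (Theorem 1). Sizes and variances may be arbitrarily unequal, and the means need not be linearly independent.
2. We determine the error exponent of $\mathscr C^{\rm opt}$ down to this threshold, with matching upper and lower bounds for each mixture.
3. We evaluate the threshold when $F$ is much smaller or much larger than the cluster sizes (Theorem 2).

### B. Notations

Except in Corollary 1 we condition on $\mathscr C$, so the sizes $n_k=|\mathscr C_k|\ge1$ are deterministic. Point $i$ belongs to component $k_i$. We write
$$\Delta_{kl}=\|\mathbf u_k-\mathbf u_l\|,\qquad m_{kl}=\frac{n_kn_l}{n_k+n_l},\qquad n_*=\max\{n_k:\sigma_k=\sigma_{\max}\}.$$
Sums and minima over $k\ne l$ run over ordered pairs. The constants $C,c>0$ and those in $O(\cdot)$ are absolute, while $C_\epsilon,c_\epsilon>0$ depend only on $\epsilon$.

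### C. Paper Outline

Section II reviews earlier results. Section III states the theorems and the lemmas behind them, and Section IV lists what remains open. The appendices contain the remaining proofs.

## II. Related Work

### A. Error Rates for Gaussian Mixtures

For a common variance, sharp exponential rates are known for Lloyd's algorithm [2], for spectral clustering [3], and for two symmetric components [4]. X. Chen and Yang [5] found the cutoff for exact recovery with equal sizes. Two later results are closest to ours, and both assume a common variance $\sigma^2$.

Even, Giraud and Verzelen [6] analyze $\mathscr C^{\rm opt}$ itself for clusters of comparable size. They obtain an exponential rate, with unspecified constants, when
$$\Delta_{\min}^2\gtrsim\sigma^2\big(\log K+\sqrt{FK\log K/N}\big),\tag{1}$$
and they show that this order is minimax optimal.

J. Chen and Yang [7] allow unequal sizes. They show that a semidefinite relaxation attains the exponent $I$ of (3) below, which is minimax for comparable sizes. They assume $\Delta_{\max}\lesssim\Delta_{\min}$ and $I\gg N/n_{\min}$. This forces our ratio $\rho$ in (2) to diverge, whereas the transition occurs at $\rho=1$. Their estimator, unlike $\mathscr C^{\rm opt}$, is efficiently computable.

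### B. Unequal Sizes and Variances

It is well known that $k$-means tends to split large clusters. Li and Cao [8] quantify the effect of imbalance for data in disjoint balls. Li *et al.* [9] give a sufficient and a necessary condition for exactness of the semidefinite relaxation. The bias caused by unequal variances in high dimension appears in [10], [11]. To our knowledge, the sharp threshold for the $k$-means optimum was not known for Gaussian mixtures of either kind.

Our Lemma 2 adapts the algebra of the dual certificates in [5], [7], [9] to partitions, where the best split can replace a spectral norm. Controlling errors through positive parts of margins is also the approach of [7].

### C. Distances Between Clusterings

The misclassification error $\mathrm d_{\rm ME}(\mathscr C,\mathscr C')$ is the fraction of points on which the two clusterings disagree under the best matching of labels. It barely registers the loss of a small cluster, so we also use the distance
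$$\chi(\mathscr C')=K-\sum_{S\in\mathscr C'}\sum_k\frac{|S\cap\mathscr C_k|^2}{|S|\,n_k}\in[0,K-1]$$
studied by Meilă [12]. The value $K-1$ means that the two labelings are independent. The next lemma is a form of her local equivalence of distances, and is proved after Lemma 2.

**Lemma 1.** *For every labeling of $\mathscr C'$ we have $\chi\le\sum_k|\mathscr C'_k\triangle\mathscr C_k|/n_k$. If $\chi<1/2$, some labeling makes this sum at most $2\chi$.*

## III. Results for Spherical Gaussian Mixtures

### A. Description of the Theorems

Merging $\mathscr C_k$ and $\mathscr C_l$ raises the distortion by Ward's cost [13], whose expectation is
$$M_{kl}=m_{kl}E_{kl},\qquad E_{kl}=\Delta_{kl}^2+\frac{F\sigma_k^2}{n_k}+\frac{F\sigma_l^2}{n_l}.$$
Let $\mathcal X_n\subset\mathbb R^n$ consist of the indicators of nonempty proper subsets of $[n]$, centered and scaled to unit length. For a standard Gaussian $F\times n$ matrix $\mathbf W$, put
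$$\Gamma(n,F)=\mathbb E\max_{x\in\mathcal X_n}\|\mathbf Wx\|^2-F,\qquad\Gamma(1,F)=0.$$
If $n_k\ge2$, the best split of $\mathscr C_k$ into two parts lowers the distortion in expectation by
$$G_k=\sigma_k^2\big(F+\Gamma(n_k,F)\big).$$
With $M=\min_{k\ne l}M_{kl}$ and $G=\max_kG_k$, define the *merge–split ratio* and a scale:
$$\rho=\frac{M-F\sigma_{\min}^2}{G-F\sigma_{\min}^2},\qquad a=\max\{M,G\}-F\sigma_{\min}^2.\tag{2}$$
The error exponent is
$$I=\min_{k\ne l}\frac{d_{kl}^2}{8\sigma_k^2E_{kl}},\qquad d_{kl}=\Delta_{kl}^2+\frac{F(\sigma_l^2-\sigma_k^2)}{n_l}=\frac{M_{kl}-F\sigma_k^2}{m_{kl}}.\tag{3}$$
The signal-to-noise ratio is
$$\kappa=\min_{k\ne l}\frac{\Delta_{kl}^2}{\beta_k},\qquad\beta_k=\sigma_k^2+\frac{F\sigma_k^4}{a}.$$

**Theorem 1.** *Let $\epsilon\in(0,1/2)$, and assume*
$$n_*\ge C_\epsilon\log K,\qquad\kappa\ge C_\epsilon\log(KN/n_*).\tag{4}$$
*With probability at least $1-N^{-c_\epsilon}-e^{-c_\epsilon n_*}$, every optimal clustering satisfies the following.*

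*(a) If $\rho\ge1+\epsilon$, then $\chi(\mathscr C^{\rm opt})\le e^{-c_\epsilon\kappa}$ and*
$$\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le e^{-(1-\epsilon)I}.$$
*If also $I\le(1-\epsilon)\log N$, then $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\ge e^{-(1+\epsilon)I}$.*

*(b) If $\rho\le1-\epsilon$, then $\chi(\mathscr C^{\rm opt})\ge1-\epsilon$. If also the variances are equal, and either $\rho\ge\epsilon$ or $K\le1/\epsilon$, then $\mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\ge c_\epsilon n_{\max}/N$.*

In case (a), recovery is exact as soon as $(1-\epsilon)I>\log N$. A proof sketch is given in Section III-C and the complete proof in Appendix A.

*Remark 1.* The inequality $\rho>1$ is the pairwise condition
$$\Delta_{kl}^2>\frac{G-F\sigma_k^2}{n_k}+\frac{G-F\sigma_l^2}{n_l}\qquad\text{for all }k\ne l.$$

*Remark 2.* For equal variances $n_*\ge N/K$, so (4) asks only that $n_{\max}$ and $\kappa$ exceed a multiple of $\log K$, whatever the imbalance. If the sizes are equal too, then $a\ge N\Delta_{\min}^2/(2K)$, and the condition on $\kappa$ follows from the minimax separation (1).

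The next theorem evaluates $\Gamma$. Let $\mathsf P_*\approx0.7632$ be the Parisi constant, defined in (18).

**Theorem 2.** *Always $0\le\Gamma(n,F)\le n+2\sqrt{nF}$. As $n\to\infty$, uniformly in $F$,*
$$(1-o(1))\,\tfrac2\pi\big(n+2\sqrt{nF}\big)\le\Gamma(n,F)\le(1+o(1))\Big(\tfrac2\pi n+2\sqrt{\tfrac2\pi nF}\Big).$$
*In particular $\Gamma\sim\frac2\pi n$ if $F/n\to0$. If $F/n\to\infty$, then $\Gamma\sim2\mathsf P_*\sqrt{nF}$.*

The proof is in Appendix D. We now specialize to the setting of [1].

**Corollary 1.** *Let the labels be i.i.d. with weights $w_k$, and let $w_*=\max\{w_k:\sigma_k=\sigma_{\max}\}$. Put*
$$\rho_\infty=\frac{\min_{k\ne l}\frac{w_kw_l}{w_k+w_l}\Delta_{kl}^2}{\frac2\pi\max_kw_k\sigma_k^2},\qquad\kappa_\infty=\min_{k\ne l}\frac{\Delta_{kl}^2}{\sigma_k^2}.$$
*Assume $\kappa_\infty\ge C_\epsilon\log(K/w_*)$ and $N\ge C_\epsilon(F+\log K)/w_{\min}$. With probability at least $1-N^{-c_\epsilon}-2e^{-c_\epsilon Nw_{\min}}$,*
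$$\rho_\infty\ge1+\epsilon\ \Rightarrow\ \mathrm d_{\rm ME}(\mathscr C,\mathscr C^{\rm opt})\le e^{-(1-\epsilon)\kappa_\infty/8},\qquad\rho_\infty\le1-\epsilon\ \Rightarrow\ \chi(\mathscr C^{\rm opt})\ge1-\epsilon.$$

*Proof.* Here $o(1)$ denotes a quantity made uniformly small by enlarging $C_\epsilon$. Chernoff's bound gives $n_k=(1+o(1))Nw_k$ for all $k$, so $F=o(n_k)$. By Theorem 2, $G_k=(1+o(1))\frac2\pi n_k\sigma_k^2$ and $F\sigma_{\max}^2=o(G)$. Hence $\rho=(1+o(1))\rho_\infty+o(1)$ and $\kappa=(1+o(1))\kappa_\infty$. If $\rho_\infty>1$, then $F\sigma_{\max}^2/m_{kl}=o(\Delta_{kl}^2)$, so $I=(1+o(1))\kappa_\infty/8$. Apply Theorem 1 with $\epsilon/2$. ∎

*Remark 3.* Merging two means leaves a covariance matrix of rank at most $K-2$, so Weyl's inequality gives $\lambda_{\min}\le\frac{w_kw_l}{w_k+w_l}\Delta_{kl}^2$. Thus $\rho_\infty$ and $\kappa_\infty$ are both at least $R=(K-1)/\delta_0$. The hypothesis of [1] gives $R>(K-1)/w_{\min}$, so it implies ours once $R$ exceeds an absolute constant. The error bound of [1], which is at least $1/(2R)$, then improves to $e^{-R/9}$, and $F^5$ improves to $F$ in the sample size. The theorem of [1] keeps two advantages: explicit constants for bounded $R$, and a failure probability exponentially small in $N$.

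For two components, condition (4) is automatic near the threshold in the following regimes.

**Corollary 2.** *Let $K=2$, $n_1\to\infty$ and $\Delta_{12}^2/\Delta_c^2\to r\in(0,\infty)$, with $\Delta_c$ as in the table. Then, in probability, $\chi(\mathscr C^{\rm opt})\to0$ if $r>1$ and $\chi(\mathscr C^{\rm opt})\to1$ if $r<1$.*

| Variances | Sizes | Dimension | $\Delta_c^2$ |
|---|---|---|---|
| both $\sigma^2$ | $n_2\ll n_1$ | $F\ll n_1$ | $\frac2\pi\sigma^2n_1/n_2$ |
| both $\sigma^2$ | $n_2\ll n_1$ | $F\gg n_1$ | $2\mathsf P_*\sigma^2\sqrt{n_1F}/n_2$ |
| fixed $\sigma_1^2>\sigma_2^2$ | $n_2\le n_1$ | $F\gg n_1$ | $(\sigma_1^2-\sigma_2^2)F/n_2$ |

*Proof.* Use Theorem 2. In the first two rows, $\rho\to r$ and $\kappa\ge c\min\{r,1\}\,n_1/n_2$. In the third, $\rho=1+(r-1)n_1/N+o(1)$, the $\beta_k$ are bounded, and $\Delta_{12}\to\infty$. In every case $\kappa\to\infty$ and $n_*\ge N/2$, so Theorem 1 applies. ∎

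### B. Useful Definitions and Lemmas

Let $\mathbf c_k$ be the centroid of $\mathscr C_k$ and let $\mathbf z_i=\mathbf v_i-\mathbf c_{k_i}$. These residuals are independent of the centroids. Put
$$\mathbf z(A)=\sum_{i\in A}\mathbf z_i,\qquad\hat M_{kl}=m_{kl}\|\mathbf c_k-\mathbf c_l\|^2,\qquad\xi_{il}=2\langle\mathbf z_i,\mathbf c_l-\mathbf c_{k_i}\rangle.$$
Splitting a nonempty proper subset $A$ from $\mathscr C_k$ lowers the distortion by
$$g(A)=\frac{\|\mathbf z(A)\|^2}{|A|(1-|A|/n_k)}.$$
For $S\subset[N]$, write $S_k=S\cap\mathscr C_k$, $s=|S|$, $s_k=|S_k|$, $b_k=s_k(1-s_k/n_k)$, and
$$Q(S)=\sum_{k\ne l}\langle\mathbf z(S_k),\mathbf z(S_l)\rangle.$$
For a clustering $\mathscr C'$, let $\mathcal R(\mathscr C')=\mathcal D(\mathscr C')-\mathcal D(\mathscr C)$. With $S$ ranging over its clusters, let
$$X_{kl}=\sum_S\frac{s_ks_l}{s},\qquad\Lambda=\sum_S\sum_{k\ne l}\frac{s_l}{s}\sum_{i\in S_k}\xi_{il}.$$

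**Lemma 2** (Merge–split identity). *Omitting terms with $b_k=0$,*
$$\mathcal R(\mathscr C')=\sum_{k<l}\frac{X_{kl}}{m_{kl}}\hat M_{kl}-\sum_{S,k}\frac{b_k}{s}g(S_k)-\Lambda-\sum_S\frac{Q(S)}s.\tag{5}$$
*The merges and the splits have the same total weight:*
$$\sum_{k<l}\frac{X_{kl}}{m_{kl}}=\sum_{S,k}\frac{b_k}s=\chi(\mathscr C').\tag{6}$$

*Proof.* Let $\bar{\mathbf c}=\sum_ks_k\mathbf c_k/s$. The distortion of the cluster $S$ is
$$\sum_{i\in S}\|\mathbf z_i\|^2-\frac{\|\mathbf z(S)\|^2}s+\sum_{k<l}\frac{s_ks_l}s\|\mathbf c_k-\mathbf c_l\|^2-2\sum_k\langle\mathbf z(S_k),\bar{\mathbf c}-\mathbf c_k\rangle.$$
Substitute $\|\mathbf z(S)\|^2=\sum_kb_kg(S_k)+Q(S)$ and sum over $S$ to get (5). The first sum in (6) equals $\sum_{S,k}s_k(s-s_k)/(sn_k)=\chi$. The second equals $\chi$ because $\mathscr C'$ has $K$ clusters. ∎

*Proof of Lemma 1.* For the first claim, keep only the matched terms in $\chi$ and use $s_k^2/s\ge2s_k-s$. For the second, let $U_k$ be the union of the clusters with $s_k>s/2$. Then
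$$\sum_k\frac{|U_k\triangle\mathscr C_k|}{n_k}=\sum_{S,k}\frac{\min\{s_k,s-s_k\}}{n_k}\le\sum_{S,k}\frac{2s_k(s-s_k)}{sn_k}=2\chi<1.$$
So the $K$ disjoint sets $U_k$ are nonempty, and each is a single cluster. ∎

From now on we assume (4). We fix $\eta>0$ sufficiently small in terms of $\epsilon$, and then take $C_\epsilon$ sufficiently large in terms of $\eta$. Errors are measured against
$$B_{kl}=\Delta_{kl}^2+a/m_{kl}.$$
We use three deterministic facts:
$$\max\{n_k,n_*\}\,\beta_k\le Ca,\tag{7}$$
$$m_{kl}\Delta_{kl}^2\le M_{kl}-F\sigma_{\min}^2\le m_{kl}B_{kl}\le M_{kl}-M+2a,\tag{8}$$
$$\sigma_k^2(E_{jl}+B_{jl})\le2B_{jl}\max\{\beta_j,\beta_k,\beta_l\}.\tag{9}$$
For (7), Theorem 2 gives $a\ge\sigma_k^2\Gamma(n_k,F)\ge c\sigma_k^2(n_k+\sqrt{n_kF})$ when $n_k\ge n_*$. The case $n_k<n_*$ follows from that of the component defining $n_*$. For (8), note that $M_{kl}-m_{kl}\Delta_{kl}^2$ is a convex combination of $F\sigma_k^2$ and $F\sigma_l^2$, and that $0\le F(\sigma_k^2-\sigma_{\min}^2)\le a$. For (9), use $E_{jl}\le B_{jl}(1+F\max\{\sigma_j^2,\sigma_l^2\}/a)$.

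For $x\in\{0,\pm1\}^N$, let $\mathbf z(x)=\sum_ix_i\mathbf z_i$, and let $|x|$ be the size of the support of $x$.

**Lemma 3.** *There is an event $\mathcal E$, of probability at least $1-e^{-\eta^2n_*/2}$, on which the following hold for all indices.*

*(i) $|\hat M_{kl}-M_{kl}|\le C\eta\,m_{kl}B_{kl}$.*

*(ii) $|\max_Ag(A)-G_k|\le C\eta a$ if $n_k\ge2$, where $A$ ranges over the nonempty proper subsets of $\mathscr C_k$.*

*(iii) $|g(A)-F\sigma_k^2|\le C\eta a$ for every such $A$ with $\min\{|A|,n_k-|A|\}\le\eta^3\max\{n_k,n_*\}$.*

*(iv) If $j\ne l$ and $|x|\le n_l$, then*
$$|\langle\mathbf z(x),\mathbf c_j-\mathbf c_l\rangle|\le C\eta\Big(n_lB_{jl}+\sum_{i\in\operatorname{supp}(x)\setminus\mathscr C_l}B_{k_il}\Big).$$

*(v) For every $S\subset[N]$, $\ |Q(S)|\le C\eta\big(\sum_{k<l}s_ks_l\Delta_{kl}^2+a\sum_kb_k\big)$.*

**Lemma 4.** *Let $\theta_{kl}\ge\eta B_{kl}$ and $J\ge\eta^2\kappa/16$ be deterministic. Suppose that $\theta_{kl}^2\ge8J\sigma_k^2\|\mathbf c_k-\mathbf c_l\|^2$ on $\mathcal E$ for all $k\ne l$. Then on $\mathcal E$, outside an event of probability at most $4N^{-\eta/16}$,*
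$$T(\theta):=\sum_i\sum_{l\ne k_i}(\xi_{il}-\theta_{k_il})_+^2\le\frac{a^2}Ne^{-(1-\eta)J}.$$

These two lemmas are proved in Appendices B and C.

### C. Proof Sketch of Theorem 1

Lemmas 3 and 4 control the last two terms of (5). By (6), every clustering therefore has excess distortion at least about $(M-G)\chi$.

If $M>G$, this forces $\chi(\mathscr C^{\rm opt})$ to be small. Near $\mathscr C$, the excess distortion is approximately the sum of the margins $d_{kl}-\xi_{il}$ of the moved points, and their Gaussian tails give the exponent $I$.

If $M<G$, one merge and one split lower the distortion by about $G-M$. The same lower bound shows that this gain requires $\chi$ to be at least about $1$.

## IV. Conclusion and Future Work

Under (4), one ratio decides whether the $k$-means objective is informative, and the error on the informative side is known to first order in the exponent. Three questions remain.

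1. When $F/n$ has a finite positive limit, Theorem 1 is still sharp, but Theorem 2 evaluates $\Gamma$ only within a factor $\sqrt{\pi/2}$. What is its exact limit?
2. What happens in the window $\rho=1+o(1)$, or when (4) fails?
3. Lemma 2 is distribution-free. Does it yield a sharp threshold for the log-concave mixtures also treated in [1]?

## Appendix

### A. Complete Proof of Theorem 1

We work on $\mathcal E$ and discard the exceptional events named below. Their probabilities sum to at most $N^{-c_\epsilon}$.

**Step 1: a global lower bound.** Let $\mathcal B=\sum_{k<l}X_{kl}B_{kl}$, which equals $\sum_{k<l}X_{kl}\Delta_{kl}^2+a\chi$. Lemma 3(v) and (6) give
$$\sum_S|Q(S)|/s\le C\eta\mathcal B.\tag{10}$$
By Lemma 3(i) and (9), Lemma 4 applies with $\theta_{kl}=\eta B_{kl}$ and $J=\eta^2\kappa/16$. Since $\sum_l(s_l/s)^2\le1$, the Cauchy–Schwarz inequality gives
$$\Lambda\le2\eta\mathcal B+\sqrt{NT(\theta)}\le2\eta\mathcal B+\delta a,\qquad\delta:=e^{-\eta^2\kappa/64}\le\eta.$$
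Inserting these bounds and Lemma 3(i),(ii) in (5) yields
$$\mathcal R\ge\sum_{k<l}\frac{X_{kl}}{m_{kl}}\big(M_{kl}-G-C\eta\,m_{kl}B_{kl}\big)-\delta a.$$
The last inequality of (8) then gives, for every clustering,
$$\mathcal R(\mathscr C')\ge(M-G-C\eta a)\,\chi(\mathscr C')-\delta a.\tag{11}$$

**Step 2: a local expansion.** Call a labeled clustering *near* if $|\mathscr C_k'\triangle\mathscr C_k|\le\eta^3n_k$ for all $k$. Let $\mathcal M$ be its set of misclassified points. For $i\in\mathscr C_k\cap\mathscr C_l'$ with $k\ne l$, abbreviate $d_i=d_{kl}$, $\xi_i=\xi_{il}$ and $B_i=B_{kl}$. We claim that every near clustering satisfies
$$\mathcal R(\mathscr C')=\sum_{i\in\mathcal M}(d_i-\xi_i)+O(\eta\mathcal T),\qquad\mathcal T=\sum_{i\in\mathcal M}B_i.\tag{12}$$

Let $t_{kl}=|\mathscr C_k\cap\mathscr C_l'|$ and $\mathcal T_l=\sum_{k:k\ne l}t_{kl}B_{kl}$. By (6), we may subtract $F\sigma_{\min}^2$ from every $\hat M_{kl}$ and every $g(S_k)$ in (5).

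For $S=\mathscr C'_l$, both $s$ and $s_l$ equal $(1+O(\eta))n_l$. Since $B_{jk}\le2(B_{jl}+B_{kl})$, the pairs $j<k$ that avoid $l$ satisfy $\sum t_{jl}t_{kl}B_{jk}/s=O(\eta\mathcal T_l)$. Hence $\mathcal B\le2\mathcal T$. By Lemma 3(i) and (8), the merge sum equals
$$\sum_{k\ne l}\frac{t_{kl}}{m_{kl}}(M_{kl}-F\sigma_{\min}^2)+O(\eta\mathcal T).$$

In the split sum, the piece $\mathscr C_k\cap\mathscr C_l'$ with $l\ne k$ has weight $(1+O(\eta))t_{kl}/n_l$. The piece $\mathscr C_k\cap\mathscr C_k'$ has weight $(1+O(\eta))\sum_{l:l\ne k}t_{kl}/n_k$. Lemma 3(iii) applies to all these pieces, so the split sum equals
$$\sum_{k\ne l}\frac{t_{kl}}{m_{kl}}F(\sigma_k^2-\sigma_{\min}^2)+O(\eta\mathcal T).$$
By (3), the difference of the two sums is $\sum_{\mathcal M}d_i+O(\eta\mathcal T)$.

The contribution of $S=\mathscr C_l'$ to $\Lambda$ is
$$\sum_{i\in S\setminus\mathscr C_l}\xi_{il}+\frac2s\sum_{j:j\ne l}t_{jl}\langle\mathbf z(S),\mathbf c_j-\mathbf c_l\rangle.$$
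Lemma 3(iv) with $x=\mathbf 1_S-\mathbf 1_{\mathscr C_l}$ shows that the second term is $O(\eta\mathcal T_l)$. Together with (10), this proves (12).

**Step 3: the upper bounds in (a).** Here $M-G\ge\epsilon a/2$. Since $\mathcal R(\mathscr C^{\rm opt})\le0$, (11) gives $\chi(\mathscr C^{\rm opt})\le4\delta/\epsilon\le e^{-c_\epsilon\kappa}$. By Lemma 1, $\mathscr C^{\rm opt}$ is near after relabeling, and then $\mathrm d_{\rm ME}=|\mathcal M|/N$.

By (8), $m_{kl}d_{kl}\ge M_{kl}-G\ge\epsilon\,m_{kl}B_{kl}/4$. With (9) and $m_{kl}\le N/4$, this gives
$$E_{kl}\ge d_{kl}\ge\frac{\epsilon B_{kl}}4\ge\frac{\epsilon a}N,\qquad\frac{d_{kl}^2}{8\sigma_k^2E_{kl}}\ge\frac{\epsilon^2B_{kl}}{256\max\{\beta_k,\beta_l\}}\ge\frac{\epsilon^2\kappa}{256}.\tag{13}$$
Put $\omega=\sqrt\eta$. The error in (12) is then at most $\omega\sum_{\mathcal M}d_i$, and $\|\mathbf c_k-\mathbf c_l\|^2/E_{kl}\in[1-\omega,1+\omega]$.

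Apply Lemma 4 with $\theta_{kl}=(1-2\omega)d_{kl}$ and $J=(1-5\omega)I$. For every near clustering, (12) and Cauchy–Schwarz give
$$\mathcal R\ge\omega\sum_{i\in\mathcal M}d_i-\sqrt{|\mathcal M|\,T(\theta)}\ge a\Big(\omega\epsilon\,\mathrm d_{\rm ME}-\sqrt{\mathrm d_{\rm ME}\,e^{-(1-6\omega)I}}\Big).\tag{14}$$
Thus $\mathscr C^{\rm opt}$ satisfies $\mathrm d_{\rm ME}\le(\omega\epsilon)^{-2}e^{-(1-6\omega)I}$. This is at most $e^{-(1-\epsilon)I}$ because $I$ is large by (13).

**Step 4: the lower bound in (a).** Let $(k,l)$ attain $I\le(1-\epsilon)\log N$. By (13) and (7), $I\ge c\epsilon^2n_*/m_{kl}$. By (4) and (13), $I$ exceeds a large multiple of $\log(KN/n_*)$. Together these give $m_{kl}\ge Ne^{-\omega I}$. Hence $q=\lceil Ne^{-(1+10\omega)I}\rceil$ satisfies $N^{\epsilon/2}\le q\le\eta^3m_{kl}$.

Given the centroids, the variables $\xi_{il}/(2\sigma_k\|\mathbf c_k-\mathbf c_l\|)$ for $i\in\mathscr C_k$ have the law of $Z_i-\bar Z$, where the $Z_i$ are i.i.d. standard normal. The number of $Z_i$ above $(1+3\omega)\sqrt{2I}+1$ is binomial with mean at least $n_ke^{-(1+8\omega)I}\ge2q$. Except with probability $e^{-q/4}+e^{-n_k/2}$, this number is at least $q$ and $\bar Z\le1$.

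So $q$ points of $\mathscr C_k$ satisfy $\xi_{il}\ge(1+2\omega)d_{kl}$. Moving them to $\mathscr C_l$ gives a near clustering, for which (12) and (13) yield $\mathcal R\le-\omega\epsilon aq/N$. An optimal clustering does at least as well, so (14) implies
$$\mathrm d_{\rm ME}\ge(\omega\epsilon q/N)^2e^{(1-6\omega)I}\ge(\omega\epsilon)^2e^{-(1+26\omega)I}\ge e^{-(1+\epsilon)I}.$$

**Step 5: part (b).** Now $\epsilon a\le G-M\le a$. We construct a clustering with
$$\mathcal R\le-(G-M)+C\eta a.\tag{15}$$
Let $M=M_{kl}$ and $G=G_j$. By (8), $m_{kl}B_{kl}\le2a$. Maximality of $G_j$ gives $\Gamma(n_j,F)\ge\Gamma(n_*,F)$, so $n_j\ge cn_*$ by Theorem 2.

If $j\notin\{k,l\}$, merge $\mathscr C_k$ with $\mathscr C_l$ and split $\mathscr C_j$ optimally. Lemma 3(i),(ii) gives (15).

Otherwise, say $j=k$. For $A\subsetneq\mathscr C_k$ with $|A|\ge n_k/2$, replace $\mathscr C_k,\mathscr C_l$ by $\mathscr C_k\setminus A$ and $A\cup\mathscr C_l$. Since $\mathbf z(\mathscr C_l)=0$, Lemma 2 gives
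$$\mathcal R=\chi\cdot\big(\hat M_{kl}-g(A)\big)-\frac{2\chi m_{kl}}{|A|}\langle\mathbf z(A),\mathbf c_l-\mathbf c_k\rangle,\qquad\chi=\frac{|A|(n_k+n_l)}{n_k(|A|+n_l)}\le1.$$
The inner-product term is $O(\eta a)$ by Lemma 3(iv). It remains to choose $A$ with $\chi\ge1-2\eta$ and $g(A)\ge G-C\eta a$.

- If $n_l\le\eta n_k$, take the larger side of the best split.
- If $n_l>\eta n_k$, then $a\ge m_{kl}\Delta_{kl}^2\ge\eta n_k\kappa\beta_k/2$, so $n_k\beta_k\le2\eta^2a$. By Theorem 2, $G-F\sigma_k^2\le C\eta a$. Take $A$ to be $\mathscr C_k$ minus one point, and use Lemma 3(iii) and $\chi\ge1-1/n_k$.

This proves (15), which therefore also holds for $\mathscr C^{\rm opt}$. Comparing with (11),
$$\chi(\mathscr C^{\rm opt})\ge\frac{G-M-C\eta a}{G-M+C\eta a}\ge1-\epsilon.$$

Finally, let the variances be equal, and suppose $\mathrm d_{\rm ME}\le\eta^3n_*/N$. Then Lemma 3(iii) applies to every piece $S_k$ of $\mathscr C^{\rm opt}$, so Step 1 holds with $F\sigma^2$ in place of $G$:
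$$\mathcal R(\mathscr C^{\rm opt})\ge(\rho-C\eta)a\chi-\delta a.$$
If $\rho\ge\epsilon$, or if $\chi\le K\le1/\epsilon$, the right side exceeds $-\epsilon a/2$. This contradicts (15). ∎

### B. Proof of Lemma 3

We use Gaussian concentration, and the fact that a chi-square variable with $F$ degrees of freedom is within $2\sqrt{Ft}+2t$ of $F$ except with probability $2e^{-t}$ [14]. Put $h=\eta^2n_*\ge1$ and $L=\log(2N/h)$. By (4), $\kappa\ge L/\eta^2$. By (7),
$$\beta_kt\le C\eta^2a,\qquad\sigma_k^2(t+\sqrt{Ft})\le C\eta a\qquad\text{for }t\le2\eta^2\max\{n_k,n_*\}.\tag{16}$$
The failure probabilities below total at most $CK^2e^{-h}\le e^{-h/2}$.

*(i)* We have $\mathbf c_k-\mathbf c_l\sim\mathcal N(\mathbf u_k-\mathbf u_l,\tau^2\mathbf I)$ with $\tau^2\le\sigma_{\max}^2/m_{kl}$. Except with probability $4e^{-h}$, its squared norm differs from $E_{kl}$ by at most
$$2\Delta_{kl}\tau\sqrt{2h}+2\tau^2(\sqrt{Fh}+h)\le C\eta B_{kl}.$$

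*(ii)* The variable $Y=\max_A\sqrt{g(A)}/\sigma_k$ is a $1$-Lipschitz function of a standard Gaussian matrix. So $|Y-\sqrt{\mathbb EY^2}|\le3\sqrt h$, except with probability $2e^{-h}$. Since $\mathbb EY^2\le(\sqrt F+\sqrt{n_k})^2$, (7) and (16) give
$$|\sigma_k^2Y^2-G_k|\le C\sigma_k^2(\sqrt{Fh}+\sqrt{n_kh}+h)\le C\eta a.$$

*(iii)* Each $g(A)/\sigma_k^2$ is chi-square with $F$ degrees of freedom. With $n'=\max\{n_k,n_*\}$, there are at most $(e/\eta^3)^{\eta^3n'}\le e^{\eta^2n'}$ splits to consider. Take $t=\eta^2n'+h$ in the chi-square bound and use (16).

For the last two parts, put $H(x)=L|x|+2h$ and $V(x)=\sum_ix_i^2\sigma_{k_i}^2$. The vector $\mathbf z(x)$ is a centered spherical Gaussian with coordinate variance at most $V(x)$. Moreover,
$$\sum_xe^{-H(x)}=e^{-2h}(1+2e^{-L})^N\le e^{-h}.\tag{17}$$

*(iv)* Condition on the centroids. By (17), except with probability $K^2e^{-h}$, all $x,j,l$ satisfy
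$$\langle\mathbf z(x),\mathbf c_j-\mathbf c_l\rangle^2\le2H(x)V(x)\|\mathbf c_j-\mathbf c_l\|^2.$$
By (i) and (9), the right side is at most
$$4B_{jl}\sum_{i\in\operatorname{supp}(x)}H(x)\max\{\beta_j,\beta_l,\beta_{k_i}\}.$$
If $|x|\le n_l$ and $k\ne l$, then
$$H(x)\max\{\beta_k,\beta_l\}\le Ln_lB_{kl}/\kappa+C\eta^2a\le C\eta^2n_lB_{kl}.$$
The squared inner product is thus at most $C\eta^2n_lB_{jl}\big(n_lB_{jl}+\sum_{i\in\operatorname{supp}(x)\setminus\mathscr C_l}B_{k_il}\big)$, which gives (iv).

*(v)* Consider pairs $x,y$ such that no component meets both supports. Then $\mathbf z(x)$ and $\mathbf z(y)$ are independent. By (17), except with probability $2e^{-h}$, all such pairs satisfy
$$\|\mathbf z(y)\|^2\le V(y)\big(2F+4H(y)\big),\qquad\langle\mathbf z(x),\mathbf z(y)\rangle^2\le2V(x)\big(H(x)+H(y)\big)\|\mathbf z(y)\|^2.$$
Ordering the pair so that $|x|\ge|y|$, we get
$$\langle\mathbf z(x),\mathbf z(y)\rangle^2\le16\,V(x)V(y)H(x)\big(F+H(y)\big).$$
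Put $P=\sum_{i,i'}x_i^2y_{i'}^2\Delta_{k_ik_{i'}}^2$ and $U=a|x|$. The definition of $\kappa$ gives
$$P\ge\kappa\max\{|x|V(y),\ |y|V(x),\ FV(x)V(y)/a\}.$$
By (16), $hV(x)$ and $hV(y)$ are at most $C\eta^2U$, and $hFV(x)V(y)\le C\eta^2U^2$. Since $L/\kappa\le\eta^2$, it follows that
$$V(y)H(x)+V(x)H(y)\le C\eta^2(P+U),\qquad FV(x)V(y)H(x)\le C\eta^2U(P+U).$$
Therefore $|\langle\mathbf z(x),\mathbf z(y)\rangle|\le C\eta(P+U)$.

Given $S$, let $x^k$ be whichever of $\mathbf 1_{S_k}$ and $-\mathbf 1_{\mathscr C_k\setminus S_k}$ has the smaller support. Then $\mathbf z(x^k)=\mathbf z(S_k)$ and $|x^k|\le\min\{s_k,2b_k\}$. For a uniformly random subset $D\subset[K]$,
$$Q(S)=4\,\mathbb E_D\Big\langle\mathbf z\Big(\sum_{k\in D}x^k\Big),\mathbf z\Big(\sum_{k\notin D}x^k\Big)\Big\rangle.$$
Applying the bilinear bound for each $D$ proves (v). ∎

### C. Proof of Lemma 4

For $i\in\mathscr C_k$, write $\xi_{il}=\sqrt{\nu_{kl}}\,Z_{il}$ with $\nu_{kl}=4\sigma_k^2\|\mathbf c_k-\mathbf c_l\|^2$. On $\mathcal E$, (7) and (9) give $\nu_{kl}/\theta_{kl}\le Ca/(\eta n_*)$. Since $(\xi-\theta)_+\le(\xi^2-\theta^2)_+/(2\theta)$,
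$$T(\theta)\le\frac{Ca^2}{\eta^2n_*^2}\,W,\qquad W=\sum_i\sum_{l\ne k_i}(Z_{il}^2-2J)_+^2.$$
By (4), it suffices to show that $W\le W_0:=Ne^{-(1-\eta/2)J}$.

Condition on the centroids. Each $Z_{il}$ is the inner product of $\mathbf z_i/\sigma_{k_i}$ with a fixed unit vector, and the vectors $\mathbf z_i/\sigma_{k_i}$ have joint covariance at most the identity. From $\mathbb P(Z_{il}^2>u)\le e^{-u/2}$ we get
$$\mathbb EW\le8NKe^{-J}\le W_0e^{-\eta J/4}.$$
The Gaussian Poincaré inequality gives
$$\operatorname{Var}W\le16K\sum_{i,l}\mathbb E\,Z_{il}^2(Z_{il}^2-2J)_+^2\le CNK^2Je^{-J}\le N.$$
If $J\ge\frac14\log N$, Markov's inequality gives $\mathbb P(W>W_0)\le N^{-\eta/16}$. Otherwise $W_0\ge N^{3/4}$, and Chebyshev's inequality gives $\mathbb P(W>W_0)\le4N^{-1/2}$. ∎

### D. Proof of Theorem 2

**Dimension one.** The optimal two-level quantizer of $\mathcal N(0,1)$ has mean squared error $1-2/\pi$. The optimal empirical error converges to this value almost surely [15]. By uniform integrability, $\Gamma(n,1)\sim2n/\pi$. Also $1+\Gamma(n,1)\le n-1$ for $n\ge2$.

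**Upper bounds.** For unit vectors, $\|x\otimes y-x'\otimes y'\|^2\le\|x-x'\|^2+\|y-y'\|^2$. So the Sudakov–Fernique inequality gives
$$\mathbb E\max_x\|\mathbf Wx\|\le\sqrt F+\sqrt{1+\Gamma(n,1)}.$$
The maximum has variance at most $1$, and both upper bounds follow. Fixing one $x$ shows that $\Gamma\ge0$.

**Lower bound.** Restrict $\mathbf W^T\mathbf W$ to $\mathbf 1^\perp$, which has dimension $p=n-1$. Its eigenvectors can be taken Haar distributed and independent of its eigenvalues. Choose $x\in\mathcal X_n$ to maximize the squared inner product with the top eigenvector. That maximum has mean $(1+\Gamma(n,1))/p$, and in expectation the other eigenvectors share the remainder equally. The trace has mean $pF$, so
$$\Gamma(n,F)\ge\frac{\Gamma(n,1)}{p-1}\,(\mathbb E\lambda_1-F).$$
It remains to show $\mathbb E\lambda_1-F\ge(1-o(1))(n+2\sqrt{nF})$. For $F<\sqrt n$, this follows from $\mathbb E\lambda_1\ge p$.

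Otherwise, reduce the $F\times p$ Gaussian matrix orthogonally to bidiagonal form [16]. Its entries $(i,i)$ and $(i,i+1)$ are independent chi variables with $F-i+1$ and $p-i$ degrees of freedom. Testing on the unit vector that is constant on the first $r=\lceil n^{1/4}\rceil$ coordinates gives
$$\mathbb E\lambda_1\ge F-r+(1-1/r)\big(p-r+2\sqrt{(F-r)(p-r)}\big),$$
as required.

**High dimension: reduction to a spin glass.** This step parallels the known reduction of the Hopfield model with many patterns to the Sherrington–Kirkpatrick model [17]. Let $\mathcal H(y)=(2n)^{-1/2}\sum_{i,j}Z_{ij}y_iy_j$ with i.i.d. standard normal $Z_{ij}$.

The process $\|\mathbf Wx\|^2-F$ is a sum of $F$ independent copies of $Y(x)=\langle\mathbf w,x\rangle^2-1$, with $\mathbf w$ standard Gaussian. Each copy is centered and has covariance $2\langle x,x'\rangle^2$, as does $2\mathcal H(\sqrt nx)/\sqrt n$.

Replace the maximum by $t^{-1}\log\sum_xe^{t(\cdot)}$ with $t\le1/8$, at a cost of at most $n/t$. Then exchange the summands for Gaussian ones, one at a time. The first two Taylor terms have equal expectations. The third derivative at $r\in[0,1]$ is bounded by
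$$8t^2\,\frac{\langle|Y|^3e^{trY}\rangle}{\langle e^{trY}\rangle}\le8t^2\langle|Y|^3e^{trY}\rangle\langle e^{-trY}\rangle,$$
where $\langle\cdot\rangle$ is the Gibbs average defined by the other summands. That average is independent of $Y$, so by Cauchy–Schwarz the expectation is $O(t^2)$. The same holds for the Gaussian summand. Choosing $t=(n/F)^{1/3}$ gives
$$\Gamma(n,F)=2\sqrt{nF}\;\mathbb E\,\Xi_n+O(n^{2/3}F^{1/3}),\qquad\Xi_n=\frac1n\max_{x\in\mathcal X_n}\mathcal H(\sqrt nx).$$
Since $\operatorname{Var}\Xi_n\le1/(2n)$, it suffices to prove that $\Xi_n\to\mathsf P_*$ in probability.

**Two cited formulas.** For a nonnegative nondecreasing step function $\gamma$, consider the Parisi equation
$$\partial_t\Phi+\tfrac12\big(\partial_u^2\Phi+\gamma(t)(\partial_u\Phi)^2\big)=0.$$
Its Cole–Hopf solution is monotone in the terminal condition. Auffinger and Chen [18] proved that, with $\Phi(1,u)=|u|$,
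$$\mathsf P_*:=\lim_n\frac1n\max_{s\in\{\pm1\}^n}\mathcal H(s)=\inf_\gamma\mathcal P(\gamma),\qquad\mathcal P(\gamma)=\Phi(0,0)-\frac12\int_0^1t\gamma(t)\,dt.\tag{18}$$

Next fix $\mu\in(0,1)$ and put $q=\mu^2$. We apply Jagannath and Sen [19, Theorem 1.2] to the alphabet $\{\pm1-\mu\}$ with self-overlap $1-q$. It shows that the maximum of $\mathcal H(s-\mu\mathbf 1)/n$, over sign vectors with mean $\mu+O(1/n)$, is at most $e_\mu+o_{\mathbb P}(1)$, where
$$e_\mu\le\Psi(0,u)-\frac12\int_0^{1-q}t\,\gamma(q+t)\,dt\qquad\text{for all }\gamma\text{ and }u\in\mathbb R.\tag{19}$$
Here $\Psi$ solves the Parisi equation with coefficient $\gamma(q+\cdot)$ and $\Psi(1-q,u)=|u|-\mu u$. Their Lagrange multiplier appears as the free variable $u$ because $y^2=1-q-2\mu y$ on this alphabet.

**Unbalanced splits do no better.** We show that $e_\mu\le(1-\mu^2)\mathsf P_*$ by cutting the Parisi functional at $q$. This idea comes from the generalized TAP approach of Chen, Panchenko and Subag [20].

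With $A(t)=\int_{q+t}^1\gamma$, direct substitution shows that
$$\Psi(t,u)=\Phi\big(q+t,u-\mu A(t)\big)-\mu u+\tfrac12\mu^2A(t).$$
Since $\Phi(q,\cdot)$ is even, (19) becomes
$$\Phi(q,u)\ge\mu|u|+e_\mu+\frac12\int_q^1t\gamma(t)\,dt\qquad\text{for all }u.$$
The solution on $[0,q]$ with terminal condition $\mu|u|$ is $q\tilde\Phi(t/q,u/\mu)$, where $\tilde\Phi$ is the solution in (18) for $\tilde\gamma(t)=q\gamma(qt)$. By monotonicity,
$$\mathcal P(\gamma)\ge e_\mu+q\,\mathcal P(\tilde\gamma)\ge e_\mu+q\,\mathsf P_*.$$
Taking the infimum over $\gamma$ proves the claim.

**Conclusion.** Up to sign, each vector $\sqrt nx$ equals $(s-\mu\mathbf 1)/\sqrt{1-\mu^2}$ for a sign vector $s$ with mean $\mu\ge0$. With probability tending to one, the operator norm of $(Z_{ij})$ is at most $3\sqrt n$, and then
$$|\mathcal H(y)-\mathcal H(y')|\le3(\|y\|+\|y'\|)\,\|y-y'\|.\tag{20}$$
By symmetry, the maximizer in (18) is uniform on the cube up to sign, so its mean tends to zero. Hence (20) gives $\Xi_n\ge\mathsf P_*-o_{\mathbb P}(1)$.

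For the reverse bound, fix a small $\alpha>0$. By a union bound, the splits with a side smaller than $\alpha n$ contribute at most $\sqrt{\alpha\log(e/\alpha)}+o_{\mathbb P}(1)$, which is below $\mathsf P_*$. For any other split, flipping at most $\alpha'n$ signs brings the mean within $O(1/n)$ of a fixed finite grid in $(0,1-2\alpha]$. At each grid point, $e_\mu/(1-\mu^2)\le\mathsf P_*$. By (20),
$$\Xi_n\le\mathsf P_*+C_\alpha\sqrt{\alpha'}+o_{\mathbb P}(1).$$
Letting $\alpha'\to0$ completes the proof. ∎

## References

[1] Z. Liu and V. Y. F. Tan, "The informativeness of $k$-means for learning mixture models," arXiv:1703.10534.

[2] Y. Lu and H. H. Zhou, "Statistical and computational guarantees of Lloyd's algorithm and its variants," arXiv:1612.02099.

[3] M. Löffler, A. Y. Zhang and H. H. Zhou, "Optimality of spectral clustering in the Gaussian mixture model," *Ann. Statist.*, 2021.

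[4] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, 2022.

[5] X. Chen and Y. Yang, "Cutoff for exact recovery of Gaussian mixture models," arXiv:2001.01194.

[6] B. Even, C. Giraud and N. Verzelen, "Computation-information gap in high-dimensional clustering," arXiv:2402.18378.

[7] J. Chen and Y. Yang, "Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components," arXiv:2612.33677.

[8] R. Li and J. Cao, "The condition-number principle for prototype clustering," arXiv:2604.07744.

[9] X. Li, Y. Li, S. Ling, T. Strohmer and K. Wei, "When do birds of a feather flock together? $k$-means, proximity, and conic programming," *Math. Program.*, 2020.

[10] M. Royer, "Adaptive clustering through semidefinite programming," *NeurIPS*, 2017.

[11] C. Giraud and N. Verzelen, "Partial recovery bounds for clustering with the relaxed $K$-means," *Math. Stat. Learn.*, 2018.

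[12] M. Meilă, "Local equivalences of distances between clusterings: a geometric perspective," *Mach. Learn.*, 2012.

[13] J. H. Ward, "Hierarchical grouping to optimize an objective function," *J. Amer. Statist. Assoc.*, 1963.

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[15] D. Pollard, "Strong consistency of $k$-means clustering," *Ann. Statist.*, 1981.

[16] J. W. Silverstein, "The smallest eigenvalue of a large dimensional Wishart matrix," *Ann. Probab.*, 1985.

[17] J. Y. Zhao, "The Hopfield model with superlinearly many patterns," *Statist. Probab. Lett.*, 2013.

[18] A. Auffinger and W.-K. Chen, "Parisi formula for the ground state energy in the mixed $p$-spin model," *Ann. Probab.*, 2017.

[19] A. Jagannath and S. Sen, "On the unbalanced cut problem and the generalized Sherrington–Kirkpatrick model," *Ann. Inst. Henri Poincaré D*, 2021; arXiv:1707.09042.

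[20] W.-K. Chen, D. Panchenko and E. Subag, "Generalized TAP free energy," *Comm. Pure Appl. Math.*, 2023.
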